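\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\title{Iterated Corrections and Internal no-Regret\\ with Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{hypo}{Assumption}

\begin{document}
\maketitle

\begin{abstract}
Perchet proved that, in a repeated game with partial monitoring, a
player can bring his internal regret below any $\varepsilon>0$, even
if his signals depend on his own actions. We give a short
constructive proof that needs no approachability, minmax or fixed
point theorem, no invariant measure and no concentration inequality.
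The player corrects a forecast by past errors, a random number of
times, and responds to the result. One quadratic potential controls
all the errors at once.

The conclusion is also stronger: almost surely, the regret is
eventually at most $\varepsilon$ on every type of stage that occurs
infinitely often, however small its frequency.
\end{abstract}

\section*{Introduction}
Internal regret and calibration are two ways of judging a player
separately on each set of stages where he behaved alike. The first
asks that his action be a best response to what happened on average
on such a set. The second, due to Dawid~\cite{Dawid}, asks that his
forecast be close to this average. Foster and Vohra~\cite{FV97,FV98}
showed that calibrated forecasts exist and that responding to them
removes internal regret. With partial monitoring, the player only
sees a random signal, whose law may depend on his action. External
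regret was studied in this framework by Rustichini~\cite{Rustichini},
and internal regret by Lehrer and Solan~\cite{LehrerSolan}. The main
result of Perchet~\cite[Theorem 2.6]{Perchet} is the construction of
$(L,\varepsilon)$-internally consistent strategies, for arbitrary
signals and any sufficiently regular evaluation of payoffs.

\medskip
His proof is a chain of reductions. Blackwell's
theorem~\cite{Blackwell} and the existence of invariant measures give
internal no-regret with full monitoring. This gives calibration, which
is applied to an estimator built from the signals. Concentration
inequalities then link the estimator to the unobserved signal laws,
and the actions to their laws. The constructions of Lehrer and
Solan~\cite{LehrerSolan}, Perchet~\cite{PerchetOptimal} and Mannor,
Perchet and Stoltz~\cite{MPS} also rest on approachability.

The beginning of the chain can be shortened. Calibration follows
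directly from Blackwell's theorem (Mannor and
Stoltz~\cite{MannorStoltz}), from the minmax theorem
(Hart~\cite{Hart}, Foster and Hart~\cite{FH21,FH23}), from expected
variational inequalities (Farina and Perdomo~\cite{FPa,FPb}) or, at a
logarithmic rate, from bounds on the discrete Hilbert transform
(Fishelson and Mohri~\cite{FM}). These results concern observed
outcomes, so estimation and sampling errors must still be controlled
separately, almost surely and for each type of stage.

\medskip
In section~\ref{secmain} we replace the whole chain by one lemma. Its
proof expands a square and sums two telescoping series; apart from
conditional expectations, it only uses that projecting onto a closed
convex set does not increase the distance to its points. In
section~\ref{seccomp}, which is not needed for the theorem, we recover
the uniform bounds of~\cite{Perchet} and its version with actual
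payoffs.

Several ideas are borrowed. Forecasting the signal laws and playing a
perturbed best response is Perchet's scheme, and the estimator is the
usual one from bandit problems~\cite{Auer}. Foster and
Hart~\cite[Section 5]{FH23} obtain calibration from a stochastic fixed
point of the map that corrects a forecast by its past errors.
Replacing a fixed point by a uniformly chosen iterate is the averaging
of Krylov and Bogolyubov, applied to regret by Zhang, Anagnostides,
Farina and Sandholm~\cite{ZAFS}. The closest construction is that of
Farina and Perdomo~\cite[Appendix A.1]{FPa}, who obtain the law of the
$n$-th forecast from $n^2$ projected gradient steps and invoke the
regret bound of that method. Guarantees on sparse sets of stages go
back to Lehrer~\cite{Lehrer} and to Sandroni, Smorodinsky and
Vohra~\cite{SSV}, and our stopping argument is the standard one for
almost supermartingales~\cite{RS}. What we add is the potential of
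Lemma~\ref{lemma}, with the matching correction: it makes the
auxiliary regret bound and all the concentration arguments
unnecessary.

\section{Partial monitoring: from corrections to no-regret}\label{secmain}
\subsection{Internal regret}
Let $I$ be the finite set of actions of Player~1 and $S$ his finite
set of signals. A \textsl{flag} is an element $\mu=(\mu^i)_{i\in I}$
of the convex compact set $F=\Delta(S)^I\subset\mathbb{R}^{I\times
S}$; it specifies the law of the signal for each action. Actions are
identified with the vertices of $\Delta(I)$ and norms are Euclidean.
Payoffs are evaluated by a function $G:\Delta(I)\times
F\to\mathbb{R}$.

Player~1 fixes a finite family of mixed actions $\{p(l),l\in L\}$. At
stage $n\geq1$ he selects a \textsl{type} $l_n\in L$ while Player~2
selects a flag $\mu_n\in F$, the two choices being independent given
the past. The action and the signal $(i_n,s_n)$ then take the value
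$(i,s)$ with probability $p(l_n)[i]\,\mu_n^i[s]$. Player~1 learns
$(i_n,s_n)$ but never $\mu_n$. Player~2 may know the entire past.
Strategies $\sigma$ and $\tau$ of the two players induce a probability
$\mathbb{P}_{\sigma,\tau}$ on plays.

Put $N_n(l)=\{m\leq n: l_m=l\}$ and, for any sequence $(a_m)$, let
$\overline{a}_n(l)$ be its average over $N_n(l)$. Terms weighted by a
positive power of $|N_n(l)|$ are zero when this set is empty.

\begin{definition}[\cite{LehrerSolan,Perchet}]\label{def}
The regret of type $l$ after $n$ stages is
\[\mathcal{R}_n(l)=\sup_{x\in\Delta(I)}G\big(x,\overline{\mu}_n(l)\big)
-G\big(\overline{\imath}_n(l),\overline{\mu}_n(l)\big).\]
We call $\sigma$ $(L,\varepsilon)$-internally consistent when, for all
$\tau$ and all $l\in L$,
\[\limsup_{n\to\infty}\frac{|N_n(l)|}{n}\big(\mathcal{R}_n(l)-\varepsilon\big)\leq0,
\qquad\mathbb{P}_{\sigma,\tau}\mbox{-a.s.}\]
\end{definition}

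Our only hypothesis on $G$ is that of~\cite{Perchet}.

\begin{hypo}\label{hyp}
For each $\varepsilon>0$ one can find $\delta,\eta>0$ and a finite
family $\{(\mu(l),x(l))\in F\times\Delta(I),\,l\in L\}$ such that:
\begin{enumerate}
\item every flag is within distance $\delta$ of some $\mu(l)$;
\item for $l\in L$, $x\in\Delta(I)$ and $\mu\in F$ with
$\|x-x(l)\|\leq2\eta$ and $\|\mu-\mu(l)\|\leq2\delta$,
\[G(x,\mu)\geq\sup_{z\in\Delta(I)}G(z,\mu)-\varepsilon.\]
\end{enumerate}
\end{hypo}

In words, finitely many $\varepsilon$-best responses suffice, and each
tolerates small errors on the action and on the flag. In particular
$\sup_z G(z,\mu)$ is finite for every flag, so regrets are finite.

\begin{theorem}\label{theo}
Under Assumption~\ref{hyp}, for every $\varepsilon>0$, Player~1 has an
$(L,\varepsilon)$-internally consistent strategy $\sigma$, where $L$
is the set given by the assumption.

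Moreover, there is a constant $A$ such that, for every $\tau$ and
every real $K>0$, with $\mathbb{P}_{\sigma,\tau}$-probability at least
$1-A/\sqrt{K}$:
\begin{equation}\label{strong}
\mathcal{R}_n(l)\leq\varepsilon\quad\mbox{for all $n$ and $l$ such that }|N_n(l)|\geq K.
\end{equation}
\end{theorem}

The first sentence is Perchet's theorem. The idea of the proof is the
following. Playing according to a forecast increases the potential, in
expectation and up to a summable term, by no more than one further
correction would have reduced the squared distance from this forecast
to the true flag. Along a sequence of corrections these reductions
telescope. So if Player~1 stops correcting at a uniformly random time,
the expected increase is negligible, whatever the flag.

\subsection{The strategy}
Fix $\varepsilon>0$ and the objects given by Assumption~\ref{hyp};
decreasing $\eta$, we may suppose $\eta<1$. Order $L$ and, for $y\in
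F$, let $\lambda(y)$ be the first $l$ such that
$\|y-\mu(l)\|\leq\delta$. With $u$ the uniform probability on $I$, put
\[p(l)=(1-\eta)x(l)+\eta u,\quad\mbox{so that}\quad
\|p(l)-x(l)\|\leq\eta\quad\mbox{and}\quad p(l)[i]\geq\eta/|I|.\]
Let $z_n\in\mathbb{R}^{I\times S}$ have coordinate $(i_n,s_n)$ equal
to $1/p(l_n)[i_n]$ and all the others equal to zero. Player~1 knows
this vector at the end of stage $n$, and its mean over the draw of
$(i_n,s_n)$ is $\mu_n$. Finally, let $\Pi$ be the projection onto $F$
and fix any $y_0\in F$.

At stage $n$, the strategy $\sigma$ produces a forecast $y_n\in F$ and
a type as follows.
\begin{enumerate}
\item[i)] Define the correction $c_n(l)$ of each type, and the map
$f_n:F\to F$, by
\[c_n(l)=\frac{\sum_{m\in N_{n-1}(l)}(z_m-y_m)}{\big(|N_{n-1}(l)|+1\big)^{3/2}},
\qquad f_n(y)=\Pi\big(y+c_n(\lambda(y))\big).\]
\item[ii)] Draw $t_n$ uniformly in $\{0,\dots,n^2-1\}$, apply $f_n$
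to $y_0$ that many times, and choose the type of the result:
\[y_n=f_n^{t_n}(y_0),\qquad l_n=\lambda(y_n).\]
\end{enumerate}
Write $h_n=(t_m,\mu_m,i_m,s_m)_{m\leq n}$ for the full history. The
map $f_n$ is determined by $h_{n-1}$, and $t_n$ is independent of
$(h_{n-1},\mu_n)$.

\subsection{From corrections to calibration}
We gather the forecasting, estimation and sampling errors of stage $n$
as the three blocks of one vector $v_n$, and define the potential
$\Phi_n$ (with $\Phi_0=0$):
\[v_n=\big(z_n-y_n,\ z_n-\mu_n,\ i_n-p(l_n)\big),\qquad
\Phi_n=\sum_{l\in L}\sqrt{|N_n(l)|}\;\|\overline{v}_n(l)\|^2.\]
Since $\|z_n\|\leq|I|/\eta$, some constant $B$, depending only on
$|I|$ and $\eta$, bounds both $\|v_n\|^2$ and the squared diameter of
$F$.

\begin{lemma}\label{lemma}
For every $\tau$ and every $a>0$,
\[\mathbb{P}_{\sigma,\tau}\big(\exists n,\ \Phi_n\geq a\big)\leq\frac{5B|L|}{a}.\]
\end{lemma}
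\textbf{Proof: } Consider stage $n$ and put
\[k_n=|N_n(l_n)|,\qquad b=k_n^{3/2},\qquad g=\frac1b\sum_{m\in N_{n-1}(l_n)}v_m.\]
Only the term of the potential indexed by $l_n$ changes at this stage.
Its new value is $\|bg+v_n\|^2/b$. Its old value is at least
$(b+1)\|g\|^2$: if $k_n=1$ then $g=0$, and otherwise this value is
$b^2\|g\|^2/(k_n-1)^{3/2}$, with $(k_n-1)^{3/2}\leq b-1$. Expanding
the square gives
\begin{equation}\label{step}
\Phi_n-\Phi_{n-1}-Bk_n^{-3/2}\leq2\langle g,v_n\rangle-\|g\|^2.
\end{equation}

Condition on $(h_{n-1},\mu_n,t_n)$. Then $g$ is fixed, its first block
is $c=c_n(l_n)$, and the mean of $v_n$ is $(\mu_n-y_n,0,0)$. As
$\|g\|\geq\|c\|$, the mean of the right-hand side of~(\ref{step}) is
at most
\begin{align*}
2\langle c,\mu_n-y_n\rangle-\|c\|^2
&=\|\mu_n-y_n\|^2-\|\mu_n-(y_n+c)\|^2\\
&\leq\|\mu_n-f_n^{t_n}(y_0)\|^2-\|\mu_n-f_n^{t_n+1}(y_0)\|^2,
\end{align*}
because $f_n^{t_n+1}(y_0)=\Pi(y_n+c)$ and $\mu_n\in F$. Now average
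over the $n^2$ values of $t_n$, keeping $(h_{n-1},\mu_n)$ fixed. The
sum telescopes, so the average is at most $B/n^2$. Therefore
\begin{equation}\label{drift}
\mathbb{E}_{\sigma,\tau}\big[\Phi_n-\Phi_{n-1}\,\big|\,h_{n-1}\big]
\leq B\,\mathbb{E}_{\sigma,\tau}\big[k_n^{-3/2}+n^{-2}\,\big|\,h_{n-1}\big].
\end{equation}

Along any play the pairs $(l_n,k_n)$ are distinct, hence
\[\sum_{n\geq1}\big(k_n^{-3/2}+n^{-2}\big)\leq|L|\sum_{k\geq1}k^{-3/2}+2\leq5|L|.\]
Let $T\leq\infty$ be the first stage at which $\Phi_n\geq a$. The
event $\{T\geq n\}$ is determined by $h_{n-1}$. Integrating
(\ref{drift}) over it and summing over $n\leq N$, we get
\[a\,\mathbb{P}_{\sigma,\tau}(T\leq N)\leq
\mathbb{E}_{\sigma,\tau}\big[\Phi_{\min(T,N)}\big]\leq5B|L|.\]
The result follows by letting $N\to\infty$. $\hfill\Box$

\subsection{From calibration to internal no-regret}
\textbf{Proof of Theorem~\ref{theo}: } Let $r=\min(\eta,\delta/2)$ and
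$A=5B|L|/r^2$. By Lemma~\ref{lemma}, with probability at least
$1-A/\sqrt K$, we have $\Phi_n<r^2\sqrt K$ for all $n$. On this event,
let $|N_n(l)|\geq K$. Then each block of $\overline{v}_n(l)$ has norm
at most $r$. Every forecast of type $l$ is within $\delta$ of
$\mu(l)$, hence so is $\overline{y}_n(l)$, and
\begin{align*}
\|\overline{\mu}_n(l)-\mu(l)\|&\leq\|\overline{\mu}_n(l)-\overline{z}_n(l)\|
+\|\overline{z}_n(l)-\overline{y}_n(l)\|+\delta\leq2\delta,\\
\|\overline{\imath}_n(l)-x(l)\|&\leq\|\overline{\imath}_n(l)-p(l)\|+\eta\leq2\eta.
\end{align*}
Assumption~\ref{hyp} gives $\mathcal{R}_n(l)\leq\varepsilon$, which
proves~(\ref{strong}).

Letting $K\to\infty$, almost surely (\ref{strong}) holds for some $K$.
If $l$ is chosen infinitely often, then
$\mathcal{R}_n(l)\leq\varepsilon$ from some stage on. If not,
$|N_n(l)|(\mathcal{R}_n(l)-\varepsilon)$ is eventually constant, and
its quotient by $n$ tends to zero. In both cases the condition of
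Definition~\ref{def} holds. $\hfill\Box$

\section{Rates, strategies and payoffs}\label{seccomp}
\subsection{Rates of convergence}
Perchet also obtains convergence uniformly in $\tau$, and the rate
$n^{-1/2}$ in expectation~\cite[Remark 2.8]{Perchet}. His estimates
implicitly use a bound on $G$ to neglect the rare types. Both follow
from~(\ref{strong}).

\begin{corollary}\label{cor}
Suppose in addition that $G$ takes its values in an interval of length
$M>0$, and let
$X_n=\max_{l\in L}\frac{|N_n(l)|}{n}\big(\mathcal{R}_n(l)-\varepsilon\big)^+$.
For every $\tau$, $\theta>0$ and $N\geq1$:
\[\mathbb{P}_{\sigma,\tau}\Big(\sup_{n\geq N}X_n>\theta\Big)\leq A\sqrt{\frac{M}{\theta N}}
\qquad\mbox{and}\qquad
\mathbb{E}_{\sigma,\tau}[X_N]\leq\frac{2AM}{\sqrt N}\]
(with outer probability and expectation if $X_n$ is not measurable).
\end{corollary}
\textbf{Proof: } If $X_n>\theta$ for some $n\geq N$, then some type
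has $\mathcal{R}_n(l)>\varepsilon$ and $|N_n(l)|\geq\theta N/M$, so
(\ref{strong}) fails for $K=\theta N/M$. This gives the first bound.
Since $X_N\leq M$, integrating it over $\theta\in(0,M]$ gives the
second. $\hfill\Box$

\begin{remark}
The exponent $3/2$ in $c_n(l)$ can be replaced by any
$\alpha\in(1,2)$, with the potential
$\sum_l|N_n(l)|^{2-\alpha}\|\overline{v}_n(l)\|^2$. Indeed, the lemma
only needs $(k-1)^\alpha\leq k^\alpha-1$ and
$\sum_kk^{-\alpha}<\infty$. Then (\ref{strong}) fails with probability
$O(K^{\alpha-2})$ and
$\mathbb{E}_{\sigma,\tau}[X_N]=O(N^{\alpha-2})$. So, for a fixed
$\varepsilon$, every rate $N^{-\beta}$ with $\beta<1$ can be reached.
\end{remark}

\subsection{Remarks on the strategy}
\begin{itemize}
\item[a)] The strategy remembers its private draws $t_m$. By Kuhn's
argument it can also be written, as in~\cite{Perchet}, as a map from
histories $h=(l_m,i_m,s_m)_{m<n}$ to $\Delta(L)$. Let $q(h,l)$ be the
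proportion of sequences $(t_1,\dots,t_n)$ for which the rule, fed with
the actions and signals of $h$, returns the types
$l_1,\dots,l_{n-1},l$. After $h$, choose $l$ with probability
proportional to $q(h,l)$. The product of these probabilities along $h$
and $l$ is $q(h,l)$. Hence the law of $(l_n,\mu_n,i_n,s_n)_{n\geq1}$
is unchanged, against any $\tau$ based on these variables.

\item[b)] The strategy is explicit, and no linear system or linear
program has to be solved. On the other hand, stage $n$ takes up to
$n^2$ evaluations of $f_n$, whereas~\cite{Perchet} solves at each
stage a linear system of fixed size $|L|$. We claim a simpler proof,
not a faster algorithm.

\item[c)] If Assumption~\ref{hyp} is stated with other norms, use them
in the definition of $\lambda$ and in the two final triangle
inequalities. By equivalence of norms, it suffices to decrease $r$ and
the weight of $u$ in $p(l)$.
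\end{itemize}

\subsection{Back to actual payoffs}
Suppose that Player~2 chooses $j_n$ in a finite set $J$, which
determines the flag $\mu_n=\mathbf{s}(j_n)$ and an unobserved payoff
$\rho_n=\rho(i_n,j_n)\in\mathbb{R}$. Extend $\mathbf{s}$ linearly and
$\rho$ bilinearly. The next statement applies in particular to the
worst payoff compatible with a flag, which is the evaluation
considered in~\cite[Section 3]{Perchet}.

\begin{proposition}
Let $G$ satisfy Assumption~\ref{hyp}, with
$G(x,\mathbf{s}(\nu))\leq\rho(x,\nu)$ for all $x\in\Delta(I)$ and
$\nu\in\Delta(J)$. Then, for every $\tau$ and $l\in L$,
\[\limsup_{n\to\infty}\frac{|N_n(l)|}{n}\Big(\sup_{x\in\Delta(I)}
G\big(x,\overline{\mu}_n(l)\big)-\overline{\rho}_n(l)-\varepsilon\Big)\leq0,
\qquad\mathbb{P}_{\sigma,\tau}\mbox{-a.s.}\]
\end{proposition}
\textbf{Proof: } Include the $j_m$ in the history and append to $v_n$
the fourth block $\rho_n-\rho(p(l_n),j_n)$. It is bounded and has
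conditional mean zero, so the proof of Lemma~\ref{lemma} applies
unchanged, with a larger $B$. Thus $(\Phi_n)$ is almost surely
bounded. For a type chosen infinitely often, this gives
$\overline{v}_n(l)\to0$, and the last two blocks yield
\[\overline{\rho}_n(l)=\rho\big(\overline{\imath}_n(l),\overline{\jmath}_n(l)\big)+o(1)
\geq G\big(\overline{\imath}_n(l),\overline{\mu}_n(l)\big)+o(1).\]
We conclude since $\mathcal{R}_n(l)\leq\varepsilon$ eventually. For
any other type, the expression in the statement is eventually a
constant divided by $n$. $\hfill\Box$

\section*{Concluding remarks}
The proof is short because dividing the squared cumulated error of a
type by the power $3/2$ of its number of occurrences serves three
purposes. This denominator grows by at least one at each occurrence,
which supplies the term $-\|g\|^2$ in~(\ref{step}) and makes the
corrections telescope without a step size to tune. Its inverses are
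summable, so the potential stays bounded and almost sure statements
come at once. Finally it is negligible against the square of the
number of occurrences, so a bounded potential forces the average
errors to vanish.

\end{document}
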